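# Exact MAP Inference on (1+ε)-Stable Potts Models over Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Sontag and Vijayaraghavan (2018) proved that MAP inference in ferromagnetic Potts models can be solved exactly if the optimum survives every perturbation of the edge weights by a factor of 2. We replace 2 by $1+\varepsilon$, for any $\varepsilon>0$, on pixel grids, planar graphs, and all graphs that exclude a fixed minor. On these stable instances, the Sherali–Adams LP of level $O(\varepsilon^{-1}\log n)$ is tight, for any number $k$ of labels. We also give a deterministic algorithm that finds the MAP solution and verifies its optimality in time $n^{O(\varepsilon^{-1}\log k)}$, which is polynomial for every fixed $k$. On weakly stable instances, it recovers the stable region. The factor $1+\varepsilon$ cannot be replaced by $1+n^{-\zeta}$ for any fixed $\zeta>0$ unless NP = RP, even for planar graphs and three labels.

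## 1 INTRODUCTION

MAP inference is NP-hard, yet the instances that come from computer vision are routinely solved to near-optimality. A standard example is the *ferromagnetic Potts model*. We are given a graph $G=(V,E)$ on $n$ vertices, a set $L$ of $k$ labels, node costs $c(u,i)\ge0$ and edge weights $w_e>0$. The task, also called Uniform Metric Labeling, is to find a labeling $f:V\to L$ that minimizes

$$Q(f)=\sum_{u\in V}c(u,f(u))+\sum_{e\in E_f}w_e,\qquad E_f=\{uv\in E:f(u)\ne f(v)\}.$$

Lang, Sontag and Vijayaraghavan (2018) proposed *stability* as an explanation for the tractability of this problem. An instance is $(\beta,\gamma)$-stable if it keeps the same unique optimum when each $w_e$ is moved anywhere in $[w_e/\beta,\gamma w_e]$. They proved that the local polytope LP is tight on $(2,1)$-stable instances. They also proved that $\alpha$-expansion (Boykov et al., 2001) recovers the stable region $S$ of any $(1,2,S)$-weakly-stable instance.

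A factor of 2 on every edge is a demanding hypothesis. These theorems also make no use of the graph, although in their motivating application, stereo vision, the graph is a grid.

**Question 1.** *How much stability does exact MAP inference need on grids and other planar graphs?*

**Our Results.** Any constant factor greater than 1 is enough, and planarity can be weakened to the exclusion of any fixed minor. Our first result is an LP tightness theorem (Theorem 1).

**Informal Theorem.** *On graphs that exclude a fixed minor, the Sherali–Adams relaxation of level $O(\varepsilon^{-1}\log n)$ is tight on all $(1+\varepsilon,1+\varepsilon)$-stable instances.*

This LP has quasi-polynomial size. Our second result avoids solving it, and extends to weak stability (Theorem 2 and Corollary 1).

**Informal Theorem.** *Fix $\beta,\gamma\ge1$ with $\beta\gamma>1$. On graphs that exclude a fixed minor, the MAP labels on $S$ of any $(\beta,\gamma,S)$-weakly-stable instance can be computed in time $n^{O(\log k)}$.*

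Both results allow arbitrary node costs and edge weights. Section 6 shows that the local polytope LP and $\alpha$-expansion do not have these guarantees. It also shows that the problem is hard at stability $1+n^{-\zeta}$. So, unless NP = RP, the threshold for polynomial-time inference on planar graphs is exactly $\beta\gamma=1$ for each fixed $k\ge3$.

We do not lower the factor 2 on general graphs. When $k$ grows with $n$, our running time is quasi-polynomial.

## 2 RELATED WORK

Stability was introduced by Bilu and Linial (2010). Makarychev, Makarychev and Vijayaraghavan (2014) showed how a rounding scheme can prove that a relaxation is tight on stable instances, and how iterated improvement can handle weakly stable ones. We follow both templates. Angelidakis, Makarychev and Makarychev (2017) used the first to reach the factor $2-2/k$ for Multiway Cut.

For Potts models, later work treats stable blocks (Lang et al., 2019) and noisy versions of stable instances (Lang, Reddy et al., 2021). Lang et al. (2021) show that $\alpha$-expansion always returns the optimum of a perturbed instance. All these guarantees retain the factor 2.

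The closest result in form is due to Angelidakis et al. (2019). Building on Magen and Moharrami (2009), they show that Sherali–Adams is tight on $(1+\varepsilon)$-stable planar Independent Set. Their rounding solves bands of the graph independently, as in Baker's technique. In a Potts model, doing so can cut very heavy edges between bands.

We use instead the approach of low-treewidth metric embeddings. Cohen-Addad et al. (2023) embedded minor-free metrics into graphs of polylogarithmic treewidth with expected distortion $1+\varepsilon$. Chang et al. (2025) improved the planar bound, and Le (2026) obtained the optimal treewidth $O(\varepsilon^{-1}\log n)$ for every fixed excluded minor. We claim no novelty for that bound.

A distortion bound gives a rounding error of $\varepsilon\sum_e w_ed_e$, where $d_e$ is the extent to which the LP cuts $e$. This error is proportional to the whole cut, so it does not give exact recovery: the margin that stability provides is proportional only to the weight on which two cuts *differ*. Our main step is to reduce the error to

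$$\varepsilon\sum_e w_ed_e(1-d_e),$$

which vanishes at every integral point. For this we need a host graph that contains most edges of $G$ outright, in addition to preserving distances. We prove this stronger embedding statement directly, by adapting the separator argument of Alon, Seymour and Thomas (1990). Our algorithm also uses the duality between stretch and congestion from Räcke (2008).

## 3 BACKGROUND

Throughout, $G$ has no $K_r$ minor, where $r\ge3$. For planar graphs, $r=5$. We assume $k\ge2$ and $m=|E|\ge1$. In algorithmic statements all numbers are rational, and running times omit a factor polynomial in the input length.

### 3.1 LP Relaxations

A feasible point $y$ of the level-$t$ relaxation $\mathrm{SA}_t$ (Sherali and Adams, 1990) has a probability distribution $y_X$ on $L^X$ for each $X\subseteq V$ with $|X|\le t$. For $X'\subseteq X$, the marginal of $y_X$ on $X'$ must be $y_{X'}$. Let $d_{uv}$ be the probability under $y_{\{u,v\}}$ that $u$ and $v$ have different labels. The LP minimizes

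$$Q(y)=\sum_{u,i}c(u,i)\,y_u(i)+\sum_{e\in E}w_ed_e .$$

We identify a labeling with the corresponding integral point. Level 2 is equivalent to the local polytope relaxation. For $t\ge3$, the function $d$ satisfies the triangle inequality.

### 3.2 Stability

**Definition 1** (Lang et al., 2018). Weights $w'$ are a *$(\beta,\gamma)$-perturbation* of $w$ if $w_e/\beta\le w'_e\le\gamma w_e$ for all $e$. Write $Q'$ for the resulting objective. An instance with optimal labeling $g$ is *$(\beta,\gamma,S)$-weakly-stable* if $Q'(h)>Q'(g)$ for every such perturbation and every labeling $h$ that differs from $g$ somewhere on $S$. It is *$(\beta,\gamma)$-stable* if this holds with $S=V$.

For a labeling $f$ and an LP point $y$, define

$$D(f,y)=\sum_{e\in E_f}w_e(1-d_e)+\sum_{e\notin E_f}w_ed_e .$$

For two labelings, $D(f,h)=w(E_f\triangle E_h)$.

Fix $\varepsilon\in(0,1]$ and let $\eta=\varepsilon/2$. Let $w^f$ equal $(1+\eta)w$ on $E_f$ and $(1-\eta)w$ elsewhere. This is a $(1+\varepsilon,1+\varepsilon)$-perturbation, and $w^f\le\frac32w$. Its objective $Q^f$ satisfies

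$$Q^f(y)-Q^f(f)=Q(y)-Q(f)-\eta D(f,y).\tag{1}$$

### 3.3 Reroutings

**Definition 2.** A *rerouting* of $G$ consists of:

- a graph $H$ with $V\subseteq V(H)$, and a map $\pi:V(H)\to V$ that is the identity on $V$;
- a set $F\subseteq E$ of *rerouted* edges, such that $E\setminus F\subseteq E(H)$;
- for each $e=uv\in F$, a sequence of *stops* $u=z_0,\dots,z_q=v$ in $V(H)$, where consecutive stops are equal or adjacent;
- for each $e\in F$, a walk $W_e$ in $G$ that traverses $e$ and is a concatenation of walks from $\pi(z_{j-1})$ to $\pi(z_j)$, for $j=1,\dots,q$.

Given edge lengths $b$, we write $b(W)$ for the length of a walk $W$, counted with multiplicity. Let $t(\delta)=\lceil C_0r^4\delta^{-1}\log n\rceil$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 1** (Rerouting). *Let $a_e\ge0$ and $b_e>0$ for $e\in E$, and let $\delta\in(0,1]$. There is a rerouting with*

$$\sum_{e\in F}a_e\,b(W_e)\le\delta\sum_{e\in E}a_eb_e,$$

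*together with a tree decomposition of $H$ whose bags have size at most $t(\delta)$. Both can be computed in deterministic polynomial time.*

The left side counts the entire length of each $W_e$, and not only its excess over $b_e$. The proof is in the appendix.

## 4 LP RELAXATION AND (1+ε, 1+ε)-STABLE INSTANCES

We round an LP point by sampling along the tree decomposition from Lemma 1. Edges that are not rerouted incur no loss.

**Lemma 2** (Rounding Guarantees). *Let $y$ be feasible for $\mathrm{SA}_t$, where $t\ge t(\delta)$. There is a random labeling $h$ such that $\Pr[h(u)=i]=y_u(i)$ for all $u$ and $i$, and*

$$\mathbb E\,Q(h)\le Q(y)+\delta\sum_{e}w_ed_e(1-d_e).$$

*Proof.* Fix $\xi>0$ and apply Lemma 1 with $a_e=w_e(1-d_e)$ and $b_e=d_e+\xi$.

For a bag $B$, define a distribution on $L^B$ by drawing a labeling from $y_{\pi(B)}$ and composing it with $\pi$. These distributions agree on intersections of bags. Root the decomposition, sample the root bag, and then sample each other bag conditioned on the labels it shares with its parent. This gives a labeling $\hat h$ of $H$ that has the prescribed distribution on every bag. Let $h$ be its restriction to $V$.

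The vertex marginals of $h$ are those of $y$, and each $e\notin F$ is cut with probability exactly $d_e$. For $e\in F$, a union bound over the stops and the triangle inequality give

$$\Pr[e\in E_h]\le\sum_j d_{\pi(z_{j-1})\pi(z_j)}\le b(W_e).$$

For $x\ge0$ and $d\in[0,1]$ we have $\min(1,x)-d\le(1-d)x$. Therefore

$$\mathbb E\,Q(h)-Q(y)\le\sum_{e\in F}w_e(1-d_e)\,b(W_e)\le\delta\sum_ew_e(1-d_e)(d_e+\xi).$$

The set of distributions on $L^V$ is compact, so the lemma follows by letting $\xi\to0$. ∎

**Theorem 1.** *Consider a $(1+\varepsilon,1+\varepsilon)$-stable instance on a $K_r$-minor-free graph, with optimal labeling $g$. For every $t\ge t(\varepsilon/4)=O(r^4\varepsilon^{-1}\log n)$, the unique optimal solution of $\mathrm{SA}_t$ is $g$.*

*Proof.* Let $y$ be an optimal solution, so that $Q(y)\le Q(g)$. Apply Lemma 2 to $y$, with the weights $w^g$ and $\delta=\eta/2$. Since $d_e(1-d_e)\le\min(d_e,1-d_e)$, the error term is at most $\frac\eta2\cdot\frac32D(g,y)$. By (1),

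$$\mathbb E\,[Q^g(h)-Q^g(g)]\le Q(y)-Q(g)-\tfrac{\eta}{4}D(g,y)\le0 .$$

By stability, $Q^g(h)>Q^g(g)$ whenever $h\ne g$. Hence $h=g$ with probability 1. The rounding preserves vertex marginals, so $y_u(g(u))=1$ for every $u$. Thus $y=g$. ∎

## 5 LOCAL SEARCH AND WEAKLY STABLE INSTANCES

We now give a move-making algorithm. Each move solves polynomially many Potts models of logarithmic treewidth. The move competes with every labeling, up to an error proportional to that labeling's distance from the current one.

**Lemma 3** (One Move). *Given any instance on $G$, a labeling $f$ and $\delta\in(0,1]$, one can compute in time $n^{O(r^4\delta^{-1}\log k)}$ a labeling $h$ such that*

$$Q(h)\le Q(g)+\delta D(f,g)\qquad\text{for every labeling }g.$$

*Proof.* Call a rerouting *safe* if no walk $W_e$ with $e\in F\setminus E_f$ uses an edge of $E_f$. For a safe rerouting, define

$$\lambda_e=\begin{cases}w_e\,\mathbf 1[e\in F],&e\in E_f,\\[2pt] \sum_{e'\in F\setminus E_f}w_{e'}\cdot(\text{number of traversals of }e\text{ by }W_{e'}),&e\notin E_f.\end{cases}$$

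*Step 1: each safe rerouting gives a candidate.* Define an energy $\hat Q$ on labelings of $H$ as follows.

- Vertices of $V$ keep their node costs, and other vertices have none.
- Each $e\notin F$ keeps its Potts term.
- Each $e\in F\cap E_f$ contributes the constant $w_e$.
- Each $e\in F\setminus E_f$ contributes $w_e$ for every pair of consecutive stops with different labels.

Up to a constant, $\hat Q$ is a Potts energy on $H$. Dynamic programming finds a minimizer $\hat h$ in time $k^{t(\delta')}n^{O(1)}$ if the bags have size at most $t(\delta')$. Term by term, $Q(\hat h|_V)\le\hat Q(\hat h)$.

Now evaluate $\hat Q$ at $g\circ\pi$, for an arbitrary labeling $g$. The first three kinds of terms sum to at most $Q(g)+\sum_{e\in E_f\setminus E_g}\lambda_e$. If two consecutive stops have different labels, the walk between them traverses an edge of $E_g$. By safety, the terms of the last kind therefore sum to at most $\sum_{e\in E_g\setminus E_f}\lambda_e$. Hence

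$$Q(\hat h|_V)\le Q(g)+\sum_{e\in E_f\triangle E_g}\lambda_e.\tag{2}$$

*Step 2: making $\lambda$ small on average over edges.* Let $\delta'=\delta/6$, and let $p$ be any strictly positive probability vector on $E$. Put $\xi=\frac12\min_ew_e$ and $q_e=\xi p_e/w_e$. Apply Lemma 1 with parameter $\delta'$ and

$$(a_e,b_e)=\begin{cases}(w_eq_e,\ 1),&e\in E_f,\\ (w_e,\ q_e),&e\notin E_f.\end{cases}$$

Here $\sum_ea_eb_e=\xi$, so $\sum_{e\in F}a_eb(W_e)\le\delta'\xi$. If the walk of some $e\in F\setminus E_f$ used an edge of $E_f$, it alone would contribute at least $w_e>\xi$. So the rerouting is safe.

It follows that $\sum_{e\notin E_f}q_e\lambda_e=\sum_{e\in F\setminus E_f}a_eb(W_e)$. For $e\in F\cap E_f$ we have $q_e\lambda_e=a_eb_e\le a_eb(W_e)$, because $W_e$ traverses $e$. Adding these and dividing by $\xi$ gives

$$\sum_ep_e\lambda_e/w_e\le\delta'.\tag{3}$$

*Step 3: making $\lambda$ small on every edge.* We use multiplicative weights. Start with $\omega_e=1$ for all $e$, and run $N=m\lceil\log_2(2m)\rceil$ rounds. In each round, let $\Omega=\sum_e\omega_e$ and apply Step 2 with $p_e=\frac1{2m}+\frac{\omega_e}{2\Omega}$. Then multiply each $\omega_e$ by $1+x_e$, where $x_e=\lambda_e/(2\delta'mw_e)$.

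By (3), we have $x_e\in[0,1]$ and $\sum_e\omega_ex_e\le\Omega/m$. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy

$$2^{\sum_{\text{rounds}}x_e}\le\omega_e\le m(1+1/m)^N\le2^{3N/m}.$$

So for every $e$, the average of $\lambda_e$ over the rounds is at most $6\delta'w_e=\delta w_e$. Let $h$ be the best of the $N$ candidates from Step 1. Averaging (2) over the rounds proves the lemma. ∎

**Algorithm 1.**

1. Multiply $c$ and $w$ by a common factor to make them integers. Let $B=\lfloor\log_2w(E)\rfloor+1$, and let $f_0$ give each vertex a cheapest label.
2. For $j=0,\dots,2B-1$, obtain $f_{j+1}$ from $f_j$ by Lemma 3 with $\delta=\eta/2$.
3. Let $f(u)$ be a most frequent label among $f_0(u),\dots,f_{2B}(u)$. Return $f$.
4. Apply Lemma 3 to $f$, with the weights $w^f$ and $\delta=\eta/2$, to obtain $h$. If $Q^f(h)\ge Q^f(f)$, also report "optimal".

**Theorem 2.** *On $K_r$-minor-free graphs, Algorithm 1 runs in time $n^{O(r^4\varepsilon^{-1}\log k)}$ and has the following properties.*

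*(i) If the instance is $(1+\varepsilon,1+\varepsilon,S)$-weakly-stable with optimal labeling $g$, then $f$ agrees with $g$ on $S$.*

*(ii) On any instance, if it reports "optimal", then $f$ is a MAP solution. It makes this report on every $(1+\varepsilon,1+\varepsilon)$-stable instance.*

*Proof.* The number $B$ is polynomial in the input length, which gives the running time.

(i) Let $\Gamma_j=Q(f_j)-Q(g)$. These are integers, and $\Gamma_0\le w(E)$. They are nonincreasing, by Lemma 3 with $f_j$ as the competing labeling.

Call $j$ *bad* if $\Gamma_j>\eta D(f_j,g)$. If $j$ is bad, then $\Gamma_j\ge1$. If also $j<2B$, then

$$\Gamma_{j+1}\le\tfrac\eta2D(f_j,g)<\tfrac12\Gamma_j .$$

So at most $B$ indices are bad. For every other index, (1) gives $Q^g(f_j)\le Q^g(g)$, and weak stability forces $f_j$ to agree with $g$ on $S$. These indices form a strict majority, so $f$ agrees with $g$ on $S$.

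(ii) Suppose the report is made. For every labeling $g'$, Lemma 3 and $w^f\le\frac32w$ give

$$Q^f(f)\le Q^f(h)\le Q^f(g')+\tfrac{3\eta}4D(f,g').$$

By (1), $Q(g')-Q(f)\ge\frac\eta4D(f,g')\ge0$. So $f$ is optimal.

On a stable instance, $f=g$ by (i), and $g$ minimizes $Q^g$. So the report is made. ∎

One-sided stability is enough, after a uniform rescaling of the weights.

**Corollary 1.** *Let $\beta,\gamma\ge1$ satisfy $\beta\gamma\ge(1+\varepsilon)^2$. Take an instance on a $K_r$-minor-free graph with optimal labeling $g$, and multiply all its edge weights by $(1+\varepsilon)/\beta$.*

- *If the original instance is $(\beta,\gamma)$-stable, then $g$ is the unique optimum of $\mathrm{SA}_{t(\varepsilon/4)}$ for the new weights.*
- *If it is $(\beta,\gamma,S)$-weakly-stable, then Algorithm 1 with the new weights recovers $g$ on $S$.*

*Proof.* Every $(1+\varepsilon,1+\varepsilon)$-perturbation of the new weights is a $(\beta,\gamma)$-perturbation of the old ones. The first claim now follows from Theorem 1. For the second, the proof of Theorem 2(i) does not use the optimality of $g$. It only uses that $Q^g(h)>Q^g(g)$ whenever $h$ differs from $g$ on $S$, and this holds for the new weights. ∎

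## 6 COUNTEREXAMPLES

The first two examples are planar and $(1.2,1.2)$-stable, so our theorems apply to them. All their edges have weight 1.

**The local polytope LP.** Take four labels and a graph with two components.

The first component is $K_4$ on the vertices $1,\dots,4$. Let $c(i,i)=3$ for $i\le3$, let $c(4,4)=2.49$, and let all other costs be 0. A nonconstant labeling cuts at least three edges, so it costs at least $2.5$ in every perturbation. The constant labeling 4 is therefore the stable optimum.

The second component is an edge whose ends have cost vectors $(0,9,9,9)$ and $(1.21,0,9,9)$. Its stable optimum is $(1,2)$.

Multiply all weights by any $s>0$. On $K_4$, giving vertex $i$ the uniform distribution on $L\setminus\{i\}$ allows $d_e=1/3$ on every edge, for a total cost of $2s$. This beats the MAP labeling when $s<1.245$. On the second component, $(1,1)$ beats the MAP labeling when $s>1.21$. So the local polytope LP fails under every uniform rescaling, including $s=1$.

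**$\alpha$-expansion.** Take one edge whose ends have cost vectors $(0.7,0,9)$ and $(0.7,9,0)$. In every perturbation, $(2,3)$ costs at most $1.2$ and all other labelings cost at least $1.4$. However, no expansion move improves the labeling $(1,1)$.

**Vanishing stability.**

**Proposition 1.** *Fix $\zeta>0$. Unless NP = RP, no polynomial-time algorithm solves all $(1+n^{-\zeta},1+n^{-\zeta})$-stable planar instances with three labels.*

*Proof.* Independent Set is NP-hard on planar graphs (Garey, Johnson and Stockmeyer, 1976). Let $G_0$ be a planar graph with $N$ vertices and $M$ edges. Orient its edges, and replace each edge $uv$ by a path $u,p,q,v$ with unit weights.

Allow the labels $\{1,2\}$ at original vertices, $\{2,3\}$ at each $p$, and $\{1,3\}$ at each $q$. Other labels cost $2M+N+1$. At an original vertex, label 1 costs 1 and label 2 costs the out-degree. The allowed labels at $p$ and $q$ are free.

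After optimizing over $p$ and $q$, a path costs 1 if $(u,v)$ is labeled $(2,1)$, and 2 otherwise. Suppose $I$ is the set of original vertices with label 2, and $I$ spans $e(I)$ edges of $G_0$. The total cost is then $2M+N-|I|+e(I)$. Its minimum is $2M+N$ minus the independence number of $G_0$.

Let $n_0$ be the number of vertices of this instance. Multiply all costs and weights by $6n_0^2+1$. Then add to each node cost an independent uniform integer from $\{1,\dots,6n_0\}$. Every new optimum is an old optimum. By the isolation lemma (Mulmuley, Vazirani and Vazirani, 1987), the new optimum is unique with probability at least $1/2$.

A unique optimum wins by at least 1, so the instance is then $(1+\varepsilon,1+\varepsilon)$-stable for all $\varepsilon<1/w(E)$. Add polynomially many isolated vertices, each with a unique cheapest label, so that $n^{-\zeta}<1/w(E)$. The assumed algorithm now finds an optimum with probability at least $1/2$. The cost of its output can be checked, so NP = RP. ∎

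## 7 CONCLUSION

On planar and minor-free graphs, an arbitrarily small constant amount of stability suffices for exact MAP inference in Potts models. Both the LP and the local search succeed because their error is proportional to the distance from the optimal cut, which is also the quantity that stability controls.

Two questions remain open. Is Sherali–Adams tight on these instances at a level that depends only on $r$ and $\varepsilon$? Is there an algorithm whose running time is polynomial in both $n$ and $k$?

## A Supplementary Material

This appendix proves Lemma 1. Components can be treated separately, so assume $G$ is connected. Let $A=\sum_ea_eb_e$, and let $\operatorname{dist}$ be the shortest-path distance for the lengths $b$. For a nonempty set $P\subseteq V$ of *portals* and a set $Z\subseteq E$, define

$$\operatorname{cost}(P,Z)=\sum_{uv\in Z}a_{uv}\bigl(\operatorname{dist}(u,P)+b_{uv}+\operatorname{dist}(v,P)\bigr).$$

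Note that $\operatorname{cost}(P\cup P',Z\cup Z')\le\operatorname{cost}(P,Z)+\operatorname{cost}(P',Z')$.

In A.1 and A.2, $\nu$ is a probability measure on $V$, and $\tau\ge\max(r,14)$ is an integer. A vertex set is *heavy* if its $\nu$-measure exceeds $1/2$. A pair $(P,Z)$ is *cheap* if $|P|\le36r\tau$ and $\operatorname{cost}(P,Z)\le36rA/\tau$.

### A.1 Connecting or Separating

**Lemma A.1.** *Suppose $A>0$. Let $R$ be heavy, with $J=G[R]$ connected. Let $N_1,\dots,N_s\subseteq R$ be nonempty, where $1\le s\le r$. In polynomial time one can find a cheap pair $(P,Z)$ for which one of the following holds.*

*(a) There is a connected set $C\subseteq R$, also computed, that meets every $N_i$ and has $\nu(C\setminus P)\le1/2$. Every edge of $J$ leaving $C$ lies in $Z$ or has an end in $P$.*

*(b) No component of $J-Z$ meets every $N_i$.*

*Proof.* In this proof, distances and balls are taken in $J$. This can only overestimate costs.

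*Radii and centers.* Give each vertex the mass $\mu(v)=A\nu(v)+\sum_{e\ni v}a_eb_e$. Then $A/2\le\mu(R)\le3A$. Put $\sigma=A/\tau^2$. Let $\rho(v)$ be the least radius at which the closed ball around $v$ has mass at least $\sigma$. The function $\rho$ is 1-Lipschitz, and the open ball of radius $\rho(v)$ around $v$ has mass less than $\sigma$.

Call a pair of distinct vertices $v,z$ a *hop* if $\operatorname{dist}(v,z)\le\rho(v)$. Scan the vertices in order of nondecreasing $\rho$. Make $v$ a *center* if its closed ball of radius $\rho(v)$ is disjoint from the corresponding balls of all earlier centers. There are at most $3A/\sigma=3\tau^2$ centers.

For every $v$, there is a center $p(v)$ with $\rho(p(v))\le\rho(v)$ whose ball meets that of $v$. So $\operatorname{dist}(v,p(v))\le2\rho(v)$, and $v$ is joined to $p(v)$ by at most two hops.

*An auxiliary metric.* For an edge $e=uv$ of $J$, let

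$$\rho_e=\max(\rho(u),\rho(v)),\qquad \ell_e=\frac{b_e}{b_e+\rho_e}\in(0,1].$$

Form $J^+$ by adding every hop to $J$ as an undirected edge of $\ell$-length 1. Let $\varphi_i(x)$ be the least $\ell$-length of a walk in $J^+$ that starts in $N_1$, visits $N_2,\dots,N_i$ in order, and ends at $x$. Each $\varphi_i$ is 1-Lipschitz for $\ell$, and can be computed by shortest paths.

**Case 1: $\varphi_s>\tau$ everywhere.** Choose $\theta\in[0,\tau)$ uniformly. Let $Z$ be the set of edges $uv$ of $J$ such that $\varphi_i(u)\le\theta<\varphi_i(v)$ for some $i$. Let $P$ consist of the centers $p(u)$ for all ends $u$ of edges in $Z$.

Suppose a component $K$ of $J-Z$ meets every $N_i$. Since $\varphi_1$ vanishes on $N_1$, we have $\varphi_1\le\theta$ throughout $K$. If $\varphi_i\le\theta$ on $K$, then $\varphi_{i+1}\le\theta$ on $K\cap N_{i+1}$, and hence throughout $K$. By induction $\varphi_s\le\theta$ on $K$, a contradiction. So (b) holds. In particular, $Z$ and $P$ are nonempty.

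An edge $e$ lies in $Z$ with probability at most $r\ell_e/\tau$. If it does, it costs at most $4a_e(b_e+\rho_e)=4a_eb_e/\ell_e$. So the expected cost is at most $4rA/\tau$.

A center $p$ lies in $P$ only if $|\varphi_i(p)-\theta|\le3$ for some $i$. So $\mathbb E|P|\le3\tau^2\cdot6r/\tau=18r\tau$.

For some $\theta$, the cost and $|P|$ are both at most twice these bounds, and the pair is cheap. Only polynomially many values of $\theta$ need to be tried.

**Case 2: some walk of $\ell$-length at most $\tau$ starts in $N_1$ and meets every $N_i$.** We first reduce this walk to at most $7\tau$ steps.

Lay out its steps as consecutive half-open subintervals of $[0,\tau)$, according to their $\ell$-lengths. Mark each step whose interval contains a multiple of $1/3$. At most $3\tau$ steps are marked, and they include all hops. The unmarked steps form at most $3\tau+1$ runs, each of $\ell$-length less than $1/3$. Split these runs further at one visit to each of $N_2,\dots,N_s$.

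Consider a run that starts at $v$ and has $b$-length $\Lambda$. Each of its edges has $b_e+\rho_e\le\rho(v)+2\Lambda$. So $\Lambda/(\rho(v)+2\Lambda)\le1/3$, which means $\Lambda\le\rho(v)$. We can therefore replace the run by one hop, or delete it if it is closed. The new walk meets every $N_i$ and has at most $6\tau+s\le7\tau$ steps. Let $P$ be its vertex set.

Next we surround each hop of this walk by a set with a cheap boundary. Let $v,z$ be such a hop, with $\Lambda=\operatorname{dist}(v,z)\le\rho(v)$. For $x\ne z$, put

$$\psi(x)=\frac{\max(0,\Lambda-\operatorname{dist}(v,x))}{\operatorname{dist}(x,z)}\in[0,1].$$

Choose $\theta\in[0,1)$ uniformly, and let $Y=\{x\ne z:\psi(x)>\theta\}$. The set $Y\cup\{z\}$ contains a shortest $v$–$z$ path, since $\psi=1$ along it. Also, $Y$ lies in the open ball of radius $\rho(v)$ around $v$, so $\mu(Y)<\sigma$.

Let $Z_Y$ be the set of edges between $Y$ and $R\setminus(Y\cup\{z\})$. Consider an edge $e=xx'$ of $J$ that avoids $z$, with $\operatorname{dist}(x,z)\ge\operatorname{dist}(x',z)$. The numerator and denominator of $\psi$ are both 1-Lipschitz, so

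$$|\psi(x)-\psi(x')|\le\frac{b_e+\psi(x')b_e}{\operatorname{dist}(x,z)}\le\frac{2b_e}{\operatorname{dist}(x,z)}.$$

The expected contribution of $e$ to $\operatorname{cost}(\{z\},Z_Y)$ is therefore at most

$$a_e\bigl(2\operatorname{dist}(x,z)+b_e\bigr)\min\Bigl(1,\frac{2b_e}{\operatorname{dist}(x,z)}\Bigr)\le5a_eb_e .$$

Only edges with an end in the open ball can contribute. So some $\theta$ gives $\operatorname{cost}(\{z\},Z_Y)\le5\sigma$. Fix such a $\theta$ for each hop, again by enumeration.

Let $Z$ be the union of the sets $Z_Y$. Then $|P|\le7\tau+1$ and $\operatorname{cost}(P,Z)\le35\tau\sigma=35A/\tau$, so the pair is cheap.

The subgraph induced by $P$ and all the sets $Y$ has a component $C$ that contains $P$. An edge of $J$ leaving $C$ has its inner end in $P$ or belongs to some $Z_Y$. Finally, $\nu(C\setminus P)\le7\tau\sigma/A=7/\tau\le1/2$. So (a) holds. ∎

### A.2 Balanced Separators

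**Lemma A.2.** *Let $\kappa=36r^2$. In polynomial time one can find $(P,Z)$ with $|P|\le\kappa\tau$ and $\operatorname{cost}(P,Z)\le\kappa A/\tau$, such that $G-P-Z$ has no heavy component.*

*Proof.* If $A=0$, take $Z=E$ and let $P$ consist of a vertex of largest measure. Now suppose $A>0$.

Following Alon, Seymour and Thomas, we maintain a heavy connected set $R$ and connected sets $C_1,\dots,C_s$ with three properties.

1. The sets $C_1,\dots,C_s,R$ are disjoint and pairwise adjacent.
2. Every edge leaving $R$ ends in some $C_i$.
3. Each $C_i$ has a cheap pair $(P_i,Z_i)$ such that every edge between $C_i$ and $R$ lies in $Z_i$ or has an end in $P_i$.

Since $G$ has no $K_r$ minor, $s\le r-2$. Whenever $R$ shrinks, we discard each $C_i$ that is no longer adjacent to it. At least one remains, since $G$ is connected.

To start, pick any vertex $v$. If $G-v$ has no heavy component, return $(\{v\},\emptyset)$. Otherwise let $R$ be that component, and let $C_1=\{v\}$, with the pair $(\{v\},\emptyset)$.

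In each round, let $N_i$ be the set of neighbors of $C_i$ in $R$, and obtain $(P,Z)$ from Lemma A.1.

- Suppose (a) holds and $G[R]-C$ has a heavy component. Make this component the new $R$, and add $C$ to the list with the pair $(P,Z)$. The set $C$ meets every $N_i$, so it is adjacent to every $C_i$.
- Suppose (b) holds and $G[R]-Z$ has a heavy component $R_0$. Then $R_0$ misses some $N_i$. Move into $C_i$ all components of $G[R\setminus R_0]$ that meet $N_i$. Both $C_i$ and $R$ remain connected, and $R$ still contains $R_0$. Every edge between the new $C_i$ and the new $R$ joins a moved component to $R_0$, so it lies in $Z$. Replace the pair of $C_i$ by $(P,Z)$.

In both cases the three properties are preserved and $R$ strictly shrinks. So within $n$ rounds, the required heavy component fails to exist. We then return the union of $(P,Z)$ and all the current pairs $(P_i,Z_i)$. This is a union of fewer than $r$ cheap pairs, so it satisfies the bounds on size and cost.

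By properties 2 and 3, each remaining component lies inside $R$ or inside $V\setminus R$. The set $V\setminus R$ is not heavy. In case (a), a component inside $R$ lies in $C\setminus P$ or in a component of $G[R]-C$. In case (b), it lies in a component of $G[R]-Z$. None of these sets is heavy. ∎

### A.3 Proof of Lemma 1

Let $T=2\lceil\log_{3/2}n\rceil+2$ and $\tau=\lceil4\kappa T/\delta\rceil$. Put $\chi=\kappa/\tau\le\delta/(4T)$. We build $H$ by a binary recursion of depth $T$. As in Chang et al. (2025), some steps balance the unprocessed vertices and others balance the boundary vertices.

A *trip* consists of two ends $x,x'\in V(H)$, a walk in $G$ from $\pi(x)$ to $\pi(x')$, and a weight. Its *cost* is its weight times the $b$-length of its walk.

A call of the recursion receives sets $K\subseteq U\subseteq V(H)$, with $\pi$ injective on $U$, and a collection of trips with both ends in $U$. The root call has $U=V$ and $K=\emptyset$. It has one trip for each $e\in E$, with weight $a_e$, whose walk is the edge $e$ itself.

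**One call.** A call at depth $T$ has bag $U$ and stops. A call at smaller depth proceeds as follows.

Let $a'_e$ be the total weight with which its trips traverse $e$, counted with multiplicity. Then $M=\sum_ea'_eb_e$ is the total cost of its trips. Let $\nu$ be uniform on $\pi(U\setminus K)$ at even depths and on $\pi(K)$ at odd depths. If that set is empty, take any $\nu$.

Apply Lemma A.2 to the whole graph $G$, with $a'$, $b$ and $\nu$, to obtain $(P,Z)$. Its cost is at most $\chi M$. Each component of $G-P-Z$ has measure at most $1/2$, so the components can be grouped into two sets $V_1,V_2$, each of measure at most $2/3$. Let $U_i=U\cap\pi^{-1}(V_i)$.

For each $p\in P$, take the vertex of $U$ that maps to $p$. If there is none, create a new vertex of $H$ that maps to $p$. Let $\hat P$ be the set of these vertices. The bag of the call is $K\cup\hat P$. For $i=1,2$, child $i$ receives the sets

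$$U'=U_i\cup\hat P,\qquad K'=(K\cap U_i)\cup\hat P .$$

A trip whose ends both lie in the set $U'$ of some child is passed unchanged to one such child. Any other trip joins $U_1$ to $U_2$, so its walk visits $P$ or traverses an edge of $Z$. If it does not visit $P$, choose one traversal of an edge $uv\in Z$, and insert at $u$ a shortest detour to $P$ and back. Now *break* the trip at a visit to $P$, using the corresponding vertex of $\hat P$ as the new end. Each child receives one of the two parts, with the original weight.

**The rerouting.** Join two vertices of $H$ whenever they share a bag. A vertex is passed to exactly one child until it first enters a bag. From then on, it lies in the bag of every descendant call whose set $U$ contains it. So the bags form a tree decomposition of $H$.

Every trip at depth $T$ has both ends in one bag. Let $F$ be the set of edges whose original trip was broken. For $e\in F$, concatenating the final pieces of its trip gives $W_e$ and its stops. This is a rerouting. There are $O(2^T)=n^{O(1)}$ calls, and the construction takes polynomial time.

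**Bag sizes.** The size of $U\setminus K$ never increases, and each call at even depth multiplies it by at most $2/3$. So $U=K$ at depth $T$.

If $|K|\le5\kappa\tau$ at an even depth, then $|K|\le6\kappa\tau$ at the next depth. At the depth after that, $|K|\le\frac23\cdot6\kappa\tau+\kappa\tau=5\kappa\tau$. By induction, every bag has size at most $7\kappa\tau=O(r^4\delta^{-1}\log n)$.

**Cost.** Let $M_j$ be the total cost of all trips at depth $j$, so that $M_0=A$. A detour at an edge $uv\in Z$ has length

$$2\operatorname{dist}(u,P)\le\operatorname{dist}(u,P)+b_{uv}+\operatorname{dist}(v,P).$$

So the detours of one call add at most $\operatorname{cost}(P,Z)\le\chi M$. Hence $M_j\le(1+\chi)^jA$.

When the original trip of $e$ is broken, the ends of $e$ lie in $V_1$ and $V_2$. So $e\in Z$, and $e$ contributes at least $a'_eb_e\ge a_eb_e$ to $\operatorname{cost}(P,Z)$ in that call. Summing over all calls,

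$$\sum_{e\in F}a_eb_e\le\chi\sum_{j<T}M_j\le\bigl((1+\chi)^T-1\bigr)A .$$

Finally, $M_T-A=\sum_{e\in F}a_e\bigl(b(W_e)-b_e\bigr)$. Adding the two estimates gives

$$\sum_{e\in F}a_e\,b(W_e)\le2\bigl((1+\chi)^T-1\bigr)A\le2\bigl(\exp(\delta/4)-1\bigr)A\le\delta A .\qquad∎$$
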